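# Regret Minimization for Reinforcement Learning without Vectorial Feedback: Optimal Anytime Rates from a Noisy Score

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a communicating Markov Decision Process wishes to maximize a concave function of her average vectorial outcome. We ask what she can guarantee, at all times simultaneously, if she sees neither the vectors nor the function. Besides the state, she observes only a noisy score: the value of the function at her running average. We determine the optimal exponent of the anytime regret. Up to logarithmic factors, the regret is $T^{-2/5}$ for the objectives of Cheung (2019), $T^{-1/3}$ for Lipschitz concave objectives, and $T^{-\alpha/(2\alpha+1)}$ under Hölder smoothness $\alpha\in[1,2]$. If the score is exact, the same algorithm attains $T^{-1/2}$ for every Lipschitz concave objective. The algorithm follows a random plan until the score falls a threshold behind schedule, and learns from how long the plan survived.

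## 1 Introduction

Cheung [1] studies an online Markov Decision Process (MDP) in which each step produces a vector of outcomes. The agent is judged by a concave function $g$ of the running average $\bar V_{1:T}$. His algorithm TFW-UCRL2 has regret $\tilde O(T^{-1/2})$ at all times $T$. It uses $\nabla g(\bar V_{1:t})$ both to choose a policy and to decide when to abandon it, so it must see every vector and know $g$.

Often only the verdict is available. A service can poll its users about its record so far without learning which attributes they weigh, or what targets they have in mind. Is such a score enough, and what does the missing feedback cost?

We answer with an algorithm, Threshold Plan Search (TPS), and a matching lower bound. The table shows the dependence on $T$, without logarithms. The exponents in the last two columns are optimal.

| Objective | Vectors seen, $g$ known | Exact score only | Noisy score only |
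|---|---|---|---|
| Smooth concave | $T^{-1/2}$ [1, 2] | $T^{-1/2}$ | $T^{-2/5}$ |
| Lipschitz concave | $T^{-1/3}$ [2] | $T^{-1/2}$ | $T^{-1/3}$ |

Our bounds do not depend on the dimension of the outcomes or on any mixing time. They are polynomial in the size and diameter of the MDP, with a much higher degree than in [1].

**Related Literature.** The closest works are [1, 2], which extend bandits with concave rewards [3] and UCRL2 [4]. Later work on concave utilities [5, 6, 7] also has access to the objective or its gradient. Berthet and Perchet [8] allow an unknown objective in bandits, but assume feedback on its gradient. Marin Moreno et al. [9] allow feedback on function values in episodic MDPs, where each episode evaluates a new policy from a reset.

In stochastic bandit convex optimization, noisy values give average regret $\tilde O(T^{-1/2})$ without smoothness [10, 11]. There the learner chooses her query points freely. Here the query point is her entire record, which moves by at most $1/t$ per step and must stay near-optimal throughout. The resulting exponent is that of one-dimensional nonparametric regression [12].

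We borrow several tools. Our Gaussian update is adapted from Lattimore and György [11], who build on [13]. Smoothing the logarithm of a function with a Gaussian is an idea of Lee and Valiant [14]. Our token rule is the lifted exclusion process of Kapfer and Krauth [15], which we interleave with an unknown Markov chain. Our warm-up follows the diameter estimation of Tarbouriech et al. [16].

## 2 Problem Definition of Online MDPs with Score Feedback

An instance is $\mathcal M=(\mathcal S,s_1,\mathcal A,p,\mathcal V,g)$, as in [1]. There are $S$ states with $A$ actions each, and $d:=SA\ge2$. Action $a$ at state $s$ produces a next state with law $p(\cdot|s,a)$, and an outcome in $[0,1]^K$ with mean $v(s,a)$. Given $(s,a)$, the two are independent of the past, though not necessarily of each other.

On outcomes we use $\langle w,w'\rangle=\frac1K\sum_kw_kw'_k$ and its norm $\|\cdot\|$, so the cube has diameter 1. Let $\mathcal G_1$ be the class of concave 1-Lipschitz functions $g:[0,1]^K\to[-1,1]$. For $\alpha\in(1,2]$, the class $\mathcal G_\alpha\subset\mathcal G_1$ further requires $\|\nabla g(w)-\nabla g(w')\|\le\|w-w'\|^{\alpha-1}$. The objective of [1] is
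$$g(w)=\langle L,w\rangle-\tfrac{L_0}{2}\operatorname{dist}(w,U)^2,\qquad U\text{ convex and compact}.\tag{1}$$
It lies in $\mathcal G_2$ after division by $L_0+\max_k|L_k|$.

**Dynamics.** At time $t$ the agent sees $s_t$ and chooses $a_t$. The outcome $V_t$ is hidden. She observes $s_{t+1}$ and the score
$$R_t=g(\bar V_{1:t})+\xi_t,\qquad \bar V_{1:t}=W_t/t,\qquad W_t=V_1+\dots+V_t .$$
Given the past and the current outcome, $\xi_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma\in[0,1]$. For example, when $g\ge0$ the score may be one bit with mean $g(\bar V_{1:t})$. The agent knows $\mathcal S,\mathcal A,\alpha,\sigma$. She does not know $p,v,g$ or $K$.

**Reachability.** We assume that $\mathcal M$ is communicating. Its diameter $D\ge1$ bounds the least expected travel time between any two states, and is unknown to the agent.

**Offline Benchmark and Regret.** For $z\in\mathbb R^d$, write
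$$vz=\sum_{s,a}z(s,a)v(s,a),\qquad Bz=\sum_{s,a}z(s,a)\big(p(\cdot|s,a)-\mathbf 1_s\big),$$
where $\mathbf 1_s$ is the indicator vector of $s$. Thus $Bz$ is the flow imbalance of $z$. The positive and negative parts of $z$ are $z_+$ and $z_-$. The vector $N_t\in\mathbb R^d$ counts visits to state-action pairs up to time $t$.

A *plan* is a probability vector $x\in\mathbb R^d$. Let $x^*$ maximize $g(vx)$ over plans with $Bx=0$. Following [1], set
$$\mathrm{opt}=g(vx^*),\qquad \mathrm{Reg}(T)=\mathrm{opt}-g(\bar V_{1:T}).$$
Note that $\mathrm{Reg}(T)\le1$. An *anytime* bound holds for all $T$ on a single event of high probability.

## 3 Challenges of Score Feedback, and Algorithm TPS

**Challenges.** We describe three difficulties informally.

First, an experiment stays in the average, so each new plan is tested from a different starting point. What the tests share is that $x^*$ passes all of them: by concavity, adding $\tau$ steps of mean outcome $vx^*$ raises $t\,g(\bar V_{1:t})$ by at least $\tau\cdot\mathrm{opt}$.

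Second, noise imposes a speed limit. An objective in $\mathcal G_\alpha$ can look flat and then fall by $r$ within distance $r^{1/\alpha}$. Noticing the fall takes about $r^{-2}$ steps. An agent who must keep her regret below $r$ can therefore cross unfamiliar ground only at speed $r^{2+1/\alpha}$. Equating this with $1/t$ suggests $r=t^{-\alpha/(2\alpha+1)}$.

Third, a plan cannot be played directly. Its stationary policy may mix slowly or have several recurrent classes, as in Figure 1b of [1]. The agent must keep the visits in proportion without spending much time on travel.

**Epochs and Parameters.** A warm-up (Lemma 4.1) supplies stationary policies that reach any chosen state in expected time at most $\bar D$. One use of such a policy is a *trip*. Let $H_0$ be the first power of two by which the warm-up has ended.

For $H=H_0,2H_0,\dots$, epoch $H$ consists of times $H+1,\dots,2H$. Given $\delta\in(0,1)$ and a large absolute constant $C_0$, put $\ell=\lceil C_0\log(2dH/\delta)\rceil$. The regret target of the epoch is
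$$\varepsilon=\varepsilon(H)=\ell^{26}\left[d^{6}\Big(\frac{\sigma^2}{H}\Big)^{\frac{\alpha}{2\alpha+1}}+\frac{d^{10}\bar D}{\sqrt H}\right]+\sqrt{\frac{H_0}{H}}.\tag{2}$$
The remaining parameters are
$$\kappa=d^{-3/2}\ell^{-4},\qquad M=8d^4\ell^9,\qquad \beta=\varepsilon^{1-1/\alpha},$$
$$Q_1=\ell\sqrt{SH},\qquad Q_2=\Big\lceil\frac{\ell Q_1}{\kappa}\Big\rceil,\qquad Q_3=\frac{\varepsilon H}{M\ell^3},\qquad E=\frac{\kappa Q_3}{\ell},\qquad h=1+\Big\lceil\frac{\sigma^2\ell H^2}{E^2}\Big\rceil .$$
Here $Q_1,Q_2,Q_3$ are thresholds, $E$ is an error tolerance, and $h$ is the length of one measurement. TPS has three components.

**The Token Ring** executes a plan $x$. Label the states by the integers modulo $S$, and let $n=144S^2Q_2$. The ring runs in *legs*, each with a speed $u\in(0,1]$. A leg begins with a uniform draw of $(s,b)$ from
$$\mathcal C=\mathcal S\times\Big\{b\in\mathbb Z_{\ge0}^S:\ \sum_{s'}b_{s'}=n\Big\}$$
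and a trip to $s$. We say that state $s'$ holds $b_{s'}$ tokens. The leg then repeats the following *tick*, in which $s$ always denotes the current state.

1. If $s$ holds a token, pass one token to $s-1$. Otherwise the tick is *blocked*, and the agent makes a trip to $s+1$.
2. Take action $a$ with probability $u\,x(s,a)$. This is a *work step*. With the remaining probability take no action, so that no real time passes.

Each tick advances the ring's *clock* by $u/S$. A leg is *complete* after $n^2/(6S)$ ticks, and is abandoned earlier if it has had $n$ blocked ticks. The first speed is $1/(4n)$. After each complete leg the speed doubles, up to a maximum of 1.

**The Score Threshold Procedure (STP)** runs one *episode*. Its input is a vector $X\in\mathbb R^d$ with entries summing to 1, and a score level $\lambda$. Let $t_0$ be the number of steps already taken, and let $x=X_+/\|X_+\|_1$.

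The agent starts two fresh rings, one for $x$ and one for her past frequencies $N_{t_0}/t_0$. She drives them by continuously increasing a *progress* $\tau$ from 0 and a *dilation* $\rho$ from 1. The two target clocks are $\rho\tau$ and $(\rho-1)t_0$. Whenever a target reaches a new multiple of $\sqrt H$, she freezes $(\tau,\rho)$, makes a trip to where that ring was paused, and runs all its ticks that fit under the target.

Ideally, this gives $(t,W_t)=\rho\,(t_0+\tau,\ W_{t_0}+\tau vx)$. Increasing $\tau$ moves the average, while increasing $\rho$ lets time pass without moving it. To *hold* is to increase $\rho$ alone until at least $h$ steps have been taken. A hold returns the mean of its first $h$ scores.

The agent increases $\tau$ through the checkpoints
$$\tau_0=0,\qquad\tau_1=1,\qquad \tau_{j+1}=\tau_j+\min\{\kappa\tau_j,\ Q_3/\beta\}\quad(j\ge1).$$
At $\tau_j$ she holds and obtains an estimate $\hat g_j$. Let $I$ be the sum of $\mathbf 1_{s_{t+1}}-\mathbf 1_{s_t}$ over the first ring's work steps so far. She computes
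$$\hat\Psi_j=\max\left\{\frac{\tau_j\|X_-\|_1}{Q_1\|X_+\|_1},\ \ \frac{\|I\|_1}{\rho Q_2},\ \ \frac{(t_0+\tau_j)(\lambda-\hat g_j)-t_0(\lambda-\hat g_0)}{Q_3}\right\}.\tag{3}$$
The three terms measure negativity, flow imbalance, and shortfall against $\lambda$. The episode stops at the first $j$ with $\hat\Psi_j\ge1$. It returns
$$Y=\log\big(4H\|X_+\|_1/\tau_j\big),\quad\text{clipped to }[0,\ell].$$

**The Plan Search** chooses $X$. Identify the hyperplane $\{\sum_iX_i=1\}$ isometrically with $\mathbb R^m$, where $m=d-1$. Put $\chi=d^{-2}\ell^{-5}$, $\eta=d^{-1}\ell^{-3}$ and $\nu=2\chi\eta$. A search starts with the uniform plan $\mu$ and $\Omega=\mathrm{Id}$. Each round draws $Z\sim N(0,\mathrm{Id})$, proposes $X=\mu+\Omega^{-1/2}Z$, receives $Y$, and updates
$$\begin{aligned}\tilde\Omega&=\Omega^{1/2}\big[\mathrm{Id}+\nu Y(ZZ^\top-\mathrm{Id})\big]\Omega^{1/2},\\ \mu^+&=\Pi\big(\mu-\eta Y\Omega^{-1/2}Z\big),\qquad \Omega^+=\tilde\Omega+(\eta/\ell)\,\mathrm{Id}.\end{aligned}\tag{4}$$
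Here $\Pi$ projects onto the set of plans in the norm $\|y\|_{\tilde\Omega}=(y^\top\tilde\Omega y)^{1/2}$.

---

**Algorithm 1** TPS in epoch $H$ (whatever is running is interrupted at time $2H$)

1. If $\varepsilon(H)>2$, act arbitrarily throughout the epoch. Otherwise the epoch is *active*; continue.
2. Run an episode consisting of one hold at $\tau=0$. With its estimate $\hat g$, set $\lambda=\hat g+2\varepsilon/3$.
3. Run $\ell$ fresh searches of $M$ rounds each. Every round is one episode of STP.
4. If time remains, start an episode and increase $\rho$ at $\tau=0$ until the epoch ends.

---

**Main Results.** The notation $\tilde O$ hides powers of $\log(2dDT/\delta)$.

**Theorem 3.1.** *Let $\mathcal M$ be communicating and $g\in\mathcal G_\alpha$, with $\alpha\in[1,2]$. With probability at least $1-\delta$, TPS satisfies, for all $T$,*
$$\mathrm{Reg}(T)=\tilde O\left((SA)^6\Big(\frac{\sigma^2}{T}\Big)^{\frac{\alpha}{2\alpha+1}}+\frac{(SA)^{10}D^{3/2}}{\sqrt T}\right).$$

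For $\sigma=0$ the rate is $T^{-1/2}$ without any smoothness. This improves the exponent of [2] while using less information. It is optimal, since the problem contains two-armed bandits. For $\sigma>0$ the exponent is optimal by the next theorem.

**Theorem 3.2.** *Fix $\alpha\in[1,2]$, $\sigma\in(0,1]$ and $c>0$. Consider one state, eight actions whose deterministic outcomes are the vertices of $[0,1]^3$, and independent $N(0,\sigma^2)$ noise. For every policy there is $g\in\mathcal G_\alpha$ such that, with probability greater than $0.01$,*
$$\mathrm{Reg}(T)>\frac{c\,T^{-\alpha/(2\alpha+1)}}{\log^2(T+1)}\quad\text{for some }T.$$
*For $\alpha=2$, the function $g$ has the form (1), up to an additive constant.*

In this instance the actions reveal the outcome vectors. Thus the anytime rate of [1] is lost as soon as $L$ and $U$ must be learned from noisy scores, and hiding the vectors and the kernel as well costs nothing further in the exponent. Theorem 3.2 concerns anytime bounds that are uniform in $g$. It makes no claim about a single horizon announced in advance.

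## 4 Analysis of TPS

Throughout, $O(\cdot)$ hides absolute constants that do not depend on $C_0$. Every $O(1/\ell)$ term can therefore be made small by the choice of $C_0$.

We use the following consequence of [17, Theorem 3.4]. Suppose a martingale in a Euclidean space starts at 0, has increments of norm $O(1)$, and has conditional second moments summing to at most $\mathsf v$. Then, with probability at least $1-e^{-\ell}$,
$$\text{its norm is }O(\sqrt{\mathsf v\ell}+\ell)\text{ at all times.}\tag{5}$$

The next three lemmas are proved in the Appendix.

**Lemma 4.1.** *There is a warm-up that, with probability at least $1-\delta/2$, lasts $\tilde O(D^3S^2A)$ steps and returns $\bar D\in[1,4D]$, together with a stationary policy for each target state. Each policy reaches its target from every state in expected time at most $\bar D$.*

Call a clock value $c$ *admissible* for $x$ if $c\le2H$ and $c\|Bx\|_1\le6Q_2$.

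**Lemma 4.2.** *Run the token ring for any plan $x$. With probability $1-O(e^{-\ell})$, the following hold at every admissible clock value $c$. The ring has made $O(\ell S^2Q_2)$ trips. Its work steps number $c+O(Q_1)$, and the sums over them satisfy*
$$\Big\|\sum V_t-c\,vx\Big\|=O(Q_1),\qquad\Big\|\sum(\mathbf 1_{s_{t+1}}-\mathbf 1_{s_t})-c\,Bx\Big\|_1=O(Q_1).$$

**Lemma 4.3.** *Suppose that before each round of a search, the history determines a convex $e^{\ell/4}$-Lipschitz function $\phi\ge0$ on the hyperplane, with $\phi(x^*)=0$. Call the round* informative *if it returns a value $Y$ and*
$$\phi(X)>1,\qquad |Y-\min\{\ell,\log\phi(X)\}|\le2\kappa .$$
*The probability that all $M$ rounds are informative is at most $1/2$.*

The function $\phi$ may change arbitrarily between rounds. This is what allows the search to learn from tests with different starting points.

**The Good Event.** Assume that the warm-up succeeds, and fix an active epoch. The parameters satisfy
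$$\bar D\ell S^2Q_2\le E,\qquad (h+E)\Big(\frac{M\ell^2}{\kappa}+\frac{\beta H}{Q_3}\Big)=O(H/\ell).\tag{6}$$
To check this, substitute
$$Q_2\le2d^2\ell^6\sqrt H,\qquad E=\frac{\varepsilon H}{8d^{11/2}\ell^{17}},\qquad h\le2+\frac{64\sigma^2d^{11}\ell^{35}}{\varepsilon^2}.$$
The second bracket in (6) equals $8d^{11/2}\ell^{15}+8d^4\ell^{12}\varepsilon^{-1/\alpha}$. Then use $\ell^{26}d^{10}\bar D/\sqrt H\le\varepsilon\le2$ and $\varepsilon^{2+1/\alpha}\ge\ell^{65}d^{15}\sigma^2/H$.

While both clocks are admissible, Lemma 4.2 bounds the number of trips in an episode by some $J=O(\ell S^2Q_2)$. This includes the $O(\sqrt H)$ trips that resume a ring. Let $\mathcal E$ be the event that:

- $\|W_t-vN_t\|+\|BN_t\|_1=O(Q_1)$ for all $t\le2H$;
- the conclusion of Lemma 4.2 holds for every ring of the epoch;
- the first $J$ trips of every episode take $O(\bar DJ)=O(E)$ steps in total;
- the noise in every estimate returned by a hold is $O(E/H)$.

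The first item follows from (5), since
$$BN_t=\mathbf 1_{s_{t+1}}-\mathbf 1_{s_1}+\sum_{i\le t}\big(p(\cdot|s_i,a_i)-\mathbf 1_{s_{i+1}}\big).$$
The third follows from a Chernoff bound, since each stretch of $\lceil2\bar D\rceil$ travel steps finishes a trip with conditional probability at least $1/2$. The fourth follows from the choice of $h$. An epoch has at most $H+1$ episodes and at most $H+1$ holds, so $\mathcal E$ fails with probability $O(He^{-\ell})$.

**One Episode.** The function $G(t,W)=t\,g(W/t)$ is concave and positively homogeneous, hence superadditive. It is also $O(1)$-Lipschitz. For an episode starting at $t_0$ and for $z\ge0$, define the surplus
$$F(z)=G(t_0+\|z\|_1,\ W_{t_0}+vz)-G(t_0,W_{t_0})-\lambda\|z\|_1 .$$
For $z\in\mathbb R^d$, define
$$\Psi(z)=\inf_{z'\ge0}\max\Big\{\frac{\|z-z'\|_1}{Q_1},\ \frac{\|Bz'\|_1}{Q_2},\ \frac{-F(z')}{Q_3}\Big\},\tag{7}$$
$$\gamma(z)=\inf\{r>0:\Psi(z/r)\le1\},\qquad\phi=4H\gamma .$$

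The function $\Psi$ is a partial minimum of a jointly convex function, so it is convex. Taking $z'=0$ gives $0\le\Psi(z)\le\|z\|_1$. Hence $\gamma$ is sublinear with $\gamma(z)\le\|z\|_1$, and $\phi$ has Euclidean Lipschitz constant at most $4H\sqrt d\le e^{\ell/4}$.

If $\lambda\le\mathrm{opt}$, superadditivity gives $F(rx^*)\ge r(\mathrm{opt}-\lambda)\ge0$ for all $r\ge0$. In that case $\phi(x^*)=0$, and $\phi$ meets the hypotheses of Lemma 4.3.

**Proposition 4.4.** *Suppose that $\mathcal E$ holds and $\mathrm{Reg}(H)\le\varepsilon$. Consider an episode that starts with $\lambda-g(\bar V_{1:t_0})\le\varepsilon$. Throughout the episode, $t=\rho(t_0+\tau)+O(E)$ and*
$$\lambda-g(\bar V_{1:t})\le\frac{t_0}{t_0+\tau}\big(\lambda-g(\bar V_{1:t_0})\big)+O(Q_3/H).\tag{8}$$
*If STP stops the episode, the round is informative for $\phi$.*

*Proof.* **Accuracy.** Define the ideal average and surplus by
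$$w(\tau)=\frac{W_{t_0}+\tau vx}{t_0+\tau},\qquad f(\tau)=F(\tau x)=(t_0+\tau)\big(g(w(\tau))-\lambda\big)+t_0\big(\lambda-g(w(0))\big).\tag{9}$$
Each ring lags its target by at most $\sqrt H+1$. So, as long as both targets are admissible, $\mathcal E$ gives
$$(t,W_t)=\rho\,(t_0+\tau,\ W_{t_0}+\tau vx)+O(E),\qquad\|I-\rho\tau Bx\|_1=O(Q_1).\tag{10}$$

We check admissibility up to the first moment at which $\rho(t_0+\tau)=3H$. Until then, $\rho\le3$ and both targets are at most $2H$. The second ring is admissible because $(\rho-1)\|BN_{t_0}\|_1=O(Q_1)$.

For the first ring, induct on the checkpoints. Admissibility is clear for $\tau\le1$. If checkpoint $j\ge1$ is passed, then (3) and (10) give $\tau_j\|Bx\|_1\le(1+\kappa)Q_2$. Hence $\rho\tau\|Bx\|_1\le6Q_2$ for $\tau\le\tau_{j+1}$.

At $\rho(t_0+\tau)=3H$, (10) would give $t>2H$, so that moment is never reached. Thus (10) holds throughout, and $\tau\le2H$. Consequently
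$$g(\bar V_{1:t})=g(w(\tau))+O(E/H),\qquad \hat g_j=g(w(\tau_j))+O(E/H).\tag{11}$$
This argument used no assumption on $\lambda$. Applied to line 2 of the algorithm, it gives
$$\lambda=g(\bar V_{1:H})+2\varepsilon/3+O(E/H),\qquad \mathrm{opt}-\lambda\le\varepsilon/3+O(E/H).\tag{12}$$
In particular, $F$ is $O(1)$-Lipschitz.

**Safety.** We first bound $f$ from above on the range of $\tau$ that is executed. The expected visit counts of a trip from $s$ to $s'$ have mass at most $\bar D$ and imbalance $\mathbf 1_{s'}-\mathbf 1_s$. The vector $N_{t_0}+\tau x$ has imbalance $O(Q_2)$. Adding a nonnegative combination of trip counts, of mass $O(\bar DQ_2)$, therefore balances it. After normalizing we obtain a plan with zero imbalance, so $g(w(\tau))\le\mathrm{opt}+O(E/H)$. By (9), (12) and the hypothesis on the start of the episode,
$$f(\tau)\le5\varepsilon H .$$

Put $\Delta=H\varepsilon^{1/\alpha}$, so that $\varepsilon H/\Delta=\beta$ and $Q_3/\beta\le\Delta$. For $\alpha>1$,
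$$f'(\tau)=g(w(\tau))+\langle\nabla g(w(\tau)),\,vx-w(\tau)\rangle-\lambda .$$
Since $w(\cdot)$ is $(1/H)$-Lipschitz, $f'$ varies by $O(\beta)$ on any interval of length $2\Delta$. For $\alpha=1$ the same holds for the one-sided derivatives, because $\beta=1$.

Suppose that checkpoint $j\ge1$ is passed. Then $f(\tau_j)\ge-2Q_3$. Using $f(0)=0$ if $\tau_j\le\Delta$, and the upper bound on $f$ otherwise, the chord of $f$ over $[\max\{0,\tau_j-\Delta\},\tau_j]$ has slope at least $-2Q_3/\tau_j-O(\beta)$. On $[\tau_j,\tau_{j+1}]$ we obtain
$$f\ge-2Q_3-\Big(\frac{2Q_3}{\tau_j}+O(\beta)\Big)\min\Big\{\kappa\tau_j,\frac{Q_3}{\beta}\Big\}=-O(Q_3).$$
On $[0,1]$ we have $f\ge-O(1)$. Dividing (9) by $t_0+\tau$ and using (11) proves (8).

**Information.** Let $z_j=\tau_jX/\|X_+\|_1$, and let $\Psi_+(z)$ be the maximum in (7) evaluated at $z'=z_+$. By (10) and (11),
$$|\hat\Psi_j-\Psi_+(z_j)|=O(\kappa/\ell).$$
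Clearly $\Psi\le\Psi_+$. Also, $\|z-z'\|_1=\|z_-\|_1+\|z_+-z'\|_1$ for $z'\ge0$. Any $z'$ with value at most 2 in (7) is thus within $2Q_1$ of $z_+$. It follows that $\Psi_+(z)\le\Psi(z)+O(\kappa/\ell)$ whenever $\Psi(z)<2$.

Since $\Psi_+(z_1)=O(1/Q_1)$, the stopping index satisfies $j\ge2$. The preceding comparisons give $\Psi(z_{j-1})\le1+\kappa$ and $\Psi(z_j)\ge1-\kappa$. As $\Psi$ is convex with $\Psi(0)=0$, the number $\gamma(z)$ always lies between 1 and $\Psi(z)$. Therefore
$$1-\kappa\le\gamma(z_j)\le(1+\kappa)\gamma(z_{j-1})\le(1+\kappa)^2 .$$
Finally, $\phi(X)=(4H\|X_+\|_1/\tau_j)\,\gamma(z_j)$, and the first factor is at least 2. Both conditions for an informative round follow. ∎

*Proof of Theorem 3.1.* If $\lambda\le\mathrm{opt}$, Lemma 4.3 shows that all $\ell M$ rounds of an active epoch are informative with conditional probability at most $2^{-\ell}$. Exclude this event and the failure of $\mathcal E$ in every active epoch, and also the failure of the warm-up. For large $C_0$, the excluded probability is at most $\delta$.

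We show by induction that $\mathrm{Reg}(H)\le\varepsilon(H)$. This holds at $H_0$, since $\varepsilon(H_0)\ge1$. By (2), $\varepsilon(2H)\ge\varepsilon(H)/\sqrt2$. The claim therefore persists across an inactive epoch, and in an active epoch it suffices to prove $\mathrm{Reg}(2H)\le\varepsilon/\sqrt2$.

An active epoch has at most $\ell M+2$ episodes. Their error terms in (8) total $O(\varepsilon/\ell^2)$. Starting from (12), induction over the episodes shows that Proposition 4.4 applies to each of them, and that throughout the epoch
$$\lambda-g(\bar V_{1:t})\le2\varepsilon/3+O(\varepsilon/\ell^2).\tag{13}$$
Together with (12), this gives $\mathrm{Reg}(t)\le2\varepsilon$ for $H\le t\le2H$. If $\lambda>\mathrm{opt}$, then (13) already gives $\mathrm{Reg}(2H)\le\varepsilon/\sqrt2$.

Suppose instead that $\lambda\le\mathrm{opt}$. Every round stopped by STP is informative, so line 4 is never reached. Let episode $i$ start at time $t_{(i)}$ and end with progress $\tau_{(i)}$ and dilation $\rho_{(i)}$. By (10), $\sum_i\tau_{(i)}=O(H)$ and
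$$\log2=\sum_i\log\rho_{(i)}+\sum_i\log\frac{t_{(i)}+\tau_{(i)}}{t_{(i)}}+O(\ell ME/H).$$

Episode $i$ contains $O(\ell/\kappa)+\tau_{(i)}\beta/Q_3$ holds. By (10), each hold increases $\log\rho$ by $O((h+E)/H)$. The first sum is therefore $O(1/\ell)$ by (6), and
$$\prod_i\frac{t_{(i)}}{t_{(i)}+\tau_{(i)}}\le\frac12+O(1/\ell).$$
Iterating (8) now gives $\lambda-g(\bar V_{1:2H})\le\varepsilon/3+O(\varepsilon/\ell)$. Adding (12), we get $\mathrm{Reg}(2H)\le2\varepsilon/3+O(\varepsilon/\ell)\le\varepsilon/\sqrt2$.

Thus $\mathrm{Reg}(T)\le2\varepsilon(H)$ throughout every epoch, and $\mathrm{Reg}(T)\le\sqrt{H_0/T}$ for $T\le H_0$. Substituting $\bar D\le4D$ and $H_0=\tilde O(D^3S^2A)$ completes the proof. ∎

## 5 The Lower Bound

We prove Theorem 3.2. The objective is almost flat on a ball. A faint slope eventually draws the agent to a part of the boundary that she has never seen, and she cannot approach it both safely and soon enough.

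Let $r_t=c\,t^{-\alpha/(2\alpha+1)}/\log^2(t+1)$. Suppose that some policy, for every $g$ below, satisfies $\mathrm{Reg}(t)\le r_t$ for all $t$ with probability at least $0.99$.

**Instances.** Move the origin to the center of the cube. The ball $\mathbb B=\{\|w\|\le1/4\}$ lies in the cube. For a unit vector $e$, a small slope $\theta\ge0$ and $u\in(0,1/4]$, let
$$U_u=\{w\in\mathbb B:\langle e,w\rangle\le u\},\qquad g_u(w)=\theta\langle e,w\rangle-\tfrac14\operatorname{dist}(w,U_u)^\alpha .$$
Write $\Pi_U$ for projection onto $U$. The map $w\mapsto w-\Pi_{U_u}w$ is nonexpansive, and for $\alpha>1$ the map $y\mapsto\|y\|^{\alpha-2}y$ is $(\alpha-1)$-Hölder with constant at most 2. Hence $g_u\in\mathcal G_\alpha$.

Write $\Pr_u$ for the law under $g_u$, and use the index $\circ$ for $u=1/4$. Define the *height* $\psi(w)=\langle e,\Pi_{\mathbb B}w\rangle$. Then
$$g_u(w)=g_\circ(w)\ \text{ if }\psi(w)\le u,\qquad\operatorname{dist}(w,U_u)\ge\psi(w)-u.\tag{14}$$

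**An Unvisited Cap.** Fix a large $t_0$ and let $\Delta=c_0/\log^2t_0$, where $c_0$ is a small absolute constant. The cap $\{w\in\mathbb B:\langle e,w\rangle>1/4-\Delta\}$ lies within $\sqrt\Delta$ of $e/4$. We can therefore choose $\Omega(1/\Delta)$ directions whose caps are pairwise at least $\sqrt\Delta$ apart.

Up to time $t_0$, the path $\Pi_{\mathbb B}\bar V_{1:t}$ has length at most $\log t_0$. It visits at most $1+\log t_0/\sqrt\Delta$ caps, which is at most 1% of them when $c_0$ is small. For $\theta=0$, the function $g_\circ$ does not depend on $e$. Fix a direction whose cap is then visited by time $t_0$ with probability at most $0.01$.

Now set $\theta=4r_{t_1}/\Delta$. Take $t_1>t_0$ so large that $\theta<\Delta/4$, that $2\theta^2\le r_{t_1}$, and that the visit probability under $\Pr_\circ$ is at most $0.02$.

For $y\in[0,1]$ we have $\theta y-y^\alpha/4\le\theta^2$, so $g_\circ(w)\le\theta\psi(w)+\theta^2$. The optimum of $g_\circ$ is at least $\theta/4$. The bound $\mathrm{Reg}(t_1)\le r_{t_1}$ therefore forces $\psi(\bar V_{1:t_1})>1/4-\Delta/2$.

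Let $\mathcal I=[1/4-\Delta,\,1/4-\Delta/2]$, and let $T_u$ be the first time the height exceeds $u$. We have shown that
$$\Pr\nolimits_\circ\big[t_0<T_u\le t_1\text{ for all }u\in\mathcal I\big]\ge0.97.\tag{15}$$

**Most Heights Are Crossed Slowly.** Put $k(t)=\lfloor\sigma^2/(400r_t^2)\rfloor$. Let $\mathcal F_u$ be the event that
$$\operatorname{dist}(\bar V_{1:t},U_u)^\alpha>16\,r_{T_u}\quad\text{for some }t\text{ with }T_u\le t\le\min\{t_1,\,T_u+k(T_u)\}.$$
Under $g_u$, a point at distance $y$ from $U_u$ has regret at least $y^\alpha/4-\theta y\ge y^\alpha/8-2\theta^2$. Thus $\mathcal F_u$ violates the assumed regret bound, and $\Pr_u[\mathcal F_u]\le0.01$.

The average $\bar V_{1:t}$ is determined before $R_t$ is seen. Stop the experiment at the action that decides $\mathcal F_u$. By (14), the scores before $T_u$ have the same means under $g_u$ and $g_\circ$. At most $k(T_u)$ further scores are seen, and their means differ by at most $4r_{T_u}$.

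Each such score contributes at most $8r_{T_u}^2/\sigma^2$ to the relative entropy of the stopped laws. The chain rule bounds the total by $0.02$. Pinsker's inequality then gives $\Pr_\circ[\mathcal F_u]\le0.11$.

Call $u\in\mathcal I$ *slow* if $\mathcal F_u$ fails. By Fubini's theorem, some trajectory in the event (15) has slow heights of measure at least $0.86\cdot\Delta/2$.

**There Is Not Enough Time.** On that trajectory, divide each interval $[2^j,2^{j+1})$ with $2^{j+1}>t_0$ into $O(2^jr_{2^j}^2)$ windows of at most $k(2^j)$ steps. Here constants may depend on $c,\sigma,\alpha$.

Suppose that $u<u'$ are slow and that $T_u,T_{u'}$ lie in one window. Applying (14) at time $T_{u'}$ gives $u'-u\le(16r_{2^j})^{1/\alpha}$. The slow heights therefore have measure at most
$$\sum_{j:\,2^{j+1}>t_0}O\big(2^jr_{2^j}^{2+1/\alpha}\big)=\sum_{j:\,2^{j+1}>t_0}O(j^{-5})=O(\log^{-4}t_0).$$
For large $t_0$ this is less than $0.43\,\Delta=0.43\,c_0/\log^2t_0$, a contradiction. ∎

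## A Supplementary Proofs for Theorem 3.1

### A.1 Proof of Lemma 4.1, which provides the trips

We use [16, Theorem 1]. In an unknown communicating MDP of unknown diameter, the algorithm GOSPRL collects $k$ samples of every state-action pair in $\tilde O(kSAD+D^{3/2}S^2A)$ steps, with any prescribed high probability.

Run it for $k=2^i$, $i=1,2,\dots$, with failure probability $\delta/(8i^2)$. Let $\hat p$ be the empirical kernel of the first $k$ samples of each pair, and let $\hat D\in[1,\infty]$ be its diameter. For a suitable absolute constant $C$, put
$$\omega_i=C\sqrt{(S+\log(2di/\delta))/2^i}.$$
Hoeffding's inequality and a union bound over subsets of states show that $\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1\le\omega_i$ for all $i,s,a$, with probability at least $1-\delta/4$. Stop when $\omega_i\hat D\le1/2$. Return $\bar D=2\hat D$ and the shortest-path policies of $\hat p$.

Suppose that a policy has expected hitting times at most $D'$ under one of the two kernels, and that $\omega_iD'\le1$. Under the other kernel, this hitting-time function has drift at most $-1+\omega_iD'/2\le-1/2$ away from the target. The expected hitting times there are at most $2D'$.

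At the stop, this fact bounds the true travel times by $2\hat D$. Hence $\omega_iD\le1$, and the same fact gives $\hat D\le2D$. It also shows that the procedure stops once $\omega_i\le1/(4D)$. This happens for $k=\tilde O(D^2S)$, which gives the stated duration. ∎

### A.2 Proof of Lemma 4.2, which analyzes the token ring

**Speeds.** Consider a leg that starts at an admissible clock value $c$. Either $u=1/(4n)$, or the leg follows a complete leg of speed at least $u/2$. In the second case $c\ge un^2/(12S^2)$, that is, $un\le c/(12Q_2)$. In both cases,
$$un\|Bx\|_1\le\tfrac12,\qquad un\le\tfrac14+\sqrt H/\ell.\tag{16}$$
In particular, the maximum speed 1 is not reached.

**Visits Are Balanced.** Let $k(s)$ count the tokens passed from $s$ so far in the leg. The stock at $s$ has changed by $k(s+1)-k(s)$. Summing along an arc gives $|k(s)-k(s')|\le n$.

A leg has at most $n$ blocked ticks. So the numbers of times that part 2 of a tick *starts* at the different states differ by at most $2n$. The same holds for the starts of part 1. Since part 2 ends where the next part 1 starts, the numbers of times that part 2 *ends* at the different states differ by at most $2n+2$.

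**Blocks Are Rare.** Part 1 is a bijection of $\mathcal C$. Indeed, the preimage of $(s,b)$ is $(s,\,b+\mathbf 1_s-\mathbf 1_{s-1})$ if $b_{s-1}\ge1$, and $(s-1,b)$ otherwise. Part 2 leaves $b$ unchanged and moves the state by the kernel
$$P(s,s')=\mathbf 1\{s=s'\}\Big(1-u\sum_ax(s,a)\Big)+u\sum_ax(s,a)p(s'|s,a).$$
Its column sums are $1+u(Bx)(s')$. Dividing each nonzero column by its sum gives a backward transition kernel $\overleftarrow P$.

Consider a path of $j$ ticks with fewer than $n$ blocks, and let $s'_1,\dots,s'_j$ be the states at which its ticks end. Its probability is $|\mathcal C|^{-1}$, times the product of its $\overleftarrow P$-weights, times
$$\prod_{i\le j}\big(1+u(Bx)(s_i')\big)\le\exp\Big(u\sum_{i\le j}(Bx)(s'_i)\Big)\le\exp\big(u(n+1)\|Bx\|_1\big)\le3 .$$
The middle inequality holds because the entries of $Bx$ sum to zero and the visits are balanced. The last follows from (16).

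Since part 1 is a bijection, the backward weights of the paths ending in a given configuration sum to at most 1. So each tick starts in each configuration with probability at most $3/|\mathcal C|$.

The fraction of configurations with $b_s=0$ is $(S-1)/(n+S-1)\le S/n$. The expected number of blocks in the leg is therefore at most
$$\frac{n^2}{6S}\cdot\frac{3S}{n}=\frac n2 .$$
By Markov's inequality, the leg is completed with conditional probability at least $1/2$.

Only $O(\log n)=O(\ell)$ speeds are available. By a Chernoff bound, $O(\ell)$ legs start at admissible clock values, except with probability $e^{-\ell}$. They make $O(\ell n)$ trips.

**Sums over Work Steps.** Let $\Lambda(s,a)$ be the sum, over ticks, of the conditional probability of a work step at $(s,a)$. In a leg of $j$ ticks, part 2 starts at each state $j/S\pm2n$ times. By (16),
$$\|\Lambda-cx\|_1\le\sum_{\text{legs}}2un=O(\ell+\sqrt H).$$

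The sum of $(1,\,V_t,\,\mathbf 1_{s_{t+1}}-\mathbf 1_{s_t})$ over work steps has compensator $(\|\Lambda\|_1,\,v\Lambda,\,B\Lambda)$. Stop the difference when the bound on legs is exceeded or the admissible range ends. The result is a martingale with bounded increments, whose conditional second moments sum to $O(H+\ell)$. By (5), its norm is $O(\ell\sqrt H)$. Passing to the $\ell_1$ norm in the last component costs a factor $\sqrt S$, which gives $O(Q_1)$. ∎

### A.3 Proof of Lemma 4.3, which analyzes the search

Let $q(X)$ be $\log\phi(X)$ clipped to $[0,\ell]$. In the first round that is not informative, replace $Y$ by $q(X)$ and then end the search. This does not affect the event in the lemma, and it ensures $|Y-q(X)|\le2\kappa$ in every round. Consider the potential
$$\Phi=\chi\|x^*-\mu\|_\Omega^2+\operatorname{tr}(e^{-\ell}\Omega)-\log\det(e^{-\ell}\Omega).$$
Initially $\Phi\le d\ell$. Since $y-\log y\ge\max\{1,y/2\}$, we always have $\Phi\ge1$ and $\operatorname{tr}(e^{-\ell}\Omega)\le2\Phi$.

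Fix a round that starts with $\Phi\le4d\ell$, and condition on the history. Write $|\cdot|$ for the Euclidean norm, $z^*=\Omega^{1/2}(x^*-\mu)$ and $\zeta=Z^\top z^*$. Then
$$|z^*|\le2d^{3/2}\ell^3,\qquad\chi|z^*|\le2d^{-1/2}\ell^{-2}.\tag{17}$$

**Expansion.** The bracket in (4) has all eigenvalues at least $1/2$. Projection does not increase $\Phi$. Since $|x^*-\mu^+|^2\le2$, adding $(\eta/\ell)\mathrm{Id}$ increases $\Phi$ by at most $(2\chi+me^{-\ell})\eta/\ell=O(\nu/\ell)$. Before these two operations, the new squared distance is
$$|z^*|^2+2\eta Y\zeta+\nu Y(\zeta^2-|z^*|^2)+\eta^2Y^2|Z|^2+\big(2\eta\nu Y^2\zeta+\eta^2\nu Y^3|Z|^2\big)(|Z|^2-1).$$
After multiplication by $\chi$, the terms containing $Y^2$ or $Y^3$ have expected absolute value $O(\nu/\ell)$, by (17) and $Y\le\ell$.

Next, $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. So $\log\det\Omega$ increases by at least $\nu Y(|Z|^2-m)$, less a term of expectation at most $\nu^2\ell^2m(m+1)=O(\nu/\ell)$. Altogether,
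$$\mathbb E\Phi^+\le\Phi-\nu\,\mathbb E[Y(J_1-J_2)]+O(\nu/\ell),\tag{18}$$
where
$$J_1=|Z|^2-m-\zeta-\chi(\zeta^2-|z^*|^2),\qquad J_2=e^{-\ell}(Z^\top\Omega Z-\operatorname{tr}\Omega).$$

Both variables have $L^2$ norm $O(d^{3/2}\ell^3)=O(1/(\kappa\ell))$. We may therefore replace $Y$ by $q=q(X)$ in (18). As $q$ is $e^{\ell/4}$-Lipschitz, Gaussian integration by parts gives
$$\mathbb E[qJ_2]=e^{-\ell}\,\mathbb E\big[\nabla q(X)^\top\Omega^{1/2}Z\big]\le e^{-\ell/4}\sqrt{8d\ell}=O(1/\ell).$$

**Drift.** Convexity and $\phi(x^*)=0$ give $\nabla\phi(X)^\top(X-x^*)\ge\phi(X)$ almost surely. Hence
$$\nabla q(X)^\top(X-x^*)\ge\mathbf 1\{1<\phi(X)<e^\ell\}.\tag{19}$$
Apply Gaussian integration by parts to the vector field $(1+\chi\zeta)_+(Z-z^*)$. This yields
$$\mathbb E\big[(1+\chi\zeta)_+\nabla q(X)^\top(X-x^*)\big]=\mathbb E\Big[q\,\mathbf 1\{\chi\zeta>-1\}\big(J_1+\chi\zeta(|Z|^2-m-1)\big)\Big].\tag{20}$$

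By (17), $\Pr[\chi\zeta<-1/2]\le e^{-d\ell^4/32}$. By Cauchy–Schwarz, the second summand on the right contributes at most $\ell\chi|z^*|\sqrt{2m+1}=O(1/\ell)$ in absolute value. Removing the indicator also costs $O(1/\ell)$. The right side of (20) is thus $\mathbb E[qJ_1]+O(1/\ell)$.

Since $\Omega\succeq(\eta/\ell)\mathrm{Id}$, Markov's inequality gives
$$\Pr[\phi(X)\ge e^\ell]\le e^{-3\ell/4}\sqrt{2+m\ell/\eta}=O(1/\ell).$$
Let $\pi=\Pr[\phi(X)\le1]$. By (19), the left side of (20) is at least $(1-\pi)/2-O(1/\ell)$. Therefore
$$\mathbb E\Phi^+\le\Phi-\nu(1-\pi)/2+O(\nu/\ell).$$

**Conclusion.** Reset the potential to zero when a round is not informative. This happens with probability at least $\pi$, and it removes at least 1. The resulting potential has drift at most $-\nu/4$, until it vanishes or exceeds $4d\ell$.

Stopped at that time, it is a nonnegative supermartingale starting at or below $d\ell$. It exceeds $4d\ell$ with probability at most $1/4$. Its expected stopping time is at most $4d\ell/\nu=M/4$, so it runs beyond $M$ rounds with probability at most $1/4$. If all $M$ rounds are informative, one of these two events occurs. ∎
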